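# Monotone restriction with varying normals: a speed limit for multigrid in Signorini's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For spatially varying normals, the monotone multigrid method of Kornhuber and Krause divides its coarse grid obstacles by the space dimension $d$ on every level. We determine what this costs for V-cycles on uniformly refined meshes of size $h$. If the body has to approach the foundation on a patch with non-degenerately varying normals, a fixed accuracy takes at least $h^{-\beta+o(1)}$ cycles, where $\beta=1/2$ for $d=2$ and $\beta=\log3/\log6$ for $d=3$. An upper bound with the same exponent holds as long as the iterates keep a fixed distance from the foundation. We also construct problems for which nested iteration with a bounded number of cycles per level does not converge to the solution. For Lipschitz frames, solutions without contact and small errors, new weights in the restriction restore mesh independent convergence.

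## 1 Introduction

Frictionless contact of an elastic body with a rigid foundation leads to large quadratic programs with one inequality at each node of the contact boundary [8]. Monotone multigrid methods solve such programs without leaving the admissible set. Following Mandel [13] and Kornhuber [9], they replace the fine grid constraints by stronger local ones on the coarse grids. Kornhuber and Krause [10] extended this *monotone restriction* to spatially varying normals, and their method underlies solvers for multibody contact [11, 17].

The theory in [10] gives global convergence and, for non-degenerate problems, reduction to a linear iteration after finitely many steps. The length of the preceding transient phase is not estimated. The authors remark that varying normals make the coarse constraints more pessimistic. They report about 50 transient steps in an example with varying normals, and they find that nested iteration avoids them.

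Global rate estimates are available for scalar obstacle problems [1, 16, 19]; see also the survey [5]. For box constraints, full multigrid performs optimally in experiments [4]. For active set methods applied to Signorini's problem, the iteration counts observed in [15] grow only logarithmically in $1/h$. Truncated nonsmooth Newton multigrid dispenses with coarse obstacles altogether [6]. We know of no quantitative result on the restriction in [10].

In this paper we ask how far that restriction allows the body to move in one cycle. With varying normals, a coarse box has to fit into slightly rotated fine boxes, much as in the wrapping effect of interval arithmetic [14]. In [10] this is achieved by shrinking it by the factor $d$, however small the rotation. Put
$$\alpha=\log_2d,\qquad \beta=\frac{\alpha}{1+\alpha}=\frac{\log d}{\log 2d}.$$
Roughly speaking, grids coarser than $H$ can then close only the fraction $(h/H)^\alpha$ of the gap, while grids finer than $H$ remove only the fraction $H$ of a smooth error. The two fractions balance at $H=h^\beta$.

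We prove that $h^\beta$ is a speed limit, up to a factor $h^{-\varepsilon}$, on patches where the normals vary non-degenerately. It applies even if no contact ever occurs. Since $\sum_j2^{-j\beta}<\infty$, it also limits the total distance that nested iteration can cover from a given level onwards.

Section 2 fixes the setting. In Sect. 3 we derive the speed limit and a lower bound for the number of cycles. Section 4 contains the matching upper bound for iterates at a positive distance from the foundation. In Sect. 5 we give two ways in which nested iteration fails. In three dimensions it fails from the coarsest grid on, for a smooth foundation depending on the number of cycles. For bodies with a sufficiently strong corner singularity it fails for fixed data, even when started from the exact discrete solution on certain arbitrarily fine levels. Section 6 introduces weights that remove the slowdown for small errors away from contact. We report no numerical experiments, and we do not treat W-cycles or adaptive meshes.

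## 2 Signorini's problem and the V-cycle

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a connected Lipschitz polytope with simplicial partition $\mathcal T_0$. Its boundary consists of a clamped part $\Gamma_D$, a traction part $\Gamma_F$ and a contact part $\Gamma_C$. Here $\Gamma_D$ and $\Gamma_C$ are non-empty, disjoint unions of closed faces of $\mathcal T_0$. Hooke's tensor $\mathbb E$ is symmetric, positive definite and constant on each simplex of $\mathcal T_0$. On $\mathcal H=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\}$ we set
$$a(v,w)=\int_\Omega\mathbb E\nabla v:\nabla w\,dx,\qquad \|v\|^2=a(v,v),\qquad \mathcal J(v)=\tfrac12\|v\|^2-f(v),$$
where $f\in\mathcal H'$. By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1$ norm. The norms of $L^2(\Omega)$ and $L^2(\Gamma_C)$ are $\|\cdot\|_0$ and $\|\cdot\|_\Gamma$.

The unit contact direction $n$ and the gap $g\ge0$ are continuous on $\Gamma_C$ and smooth on each face. For example, $n$ may be the normal of a curved foundation. The solution $u$ minimizes $\mathcal J$ subject to $v\cdot n\le g$ on $\Gamma_C$.

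Uniform refinement gives shape regular partitions $\mathcal T_k$ and piecewise linear spaces $\mathcal S_k\subset\mathcal H$, with nodes $\mathcal N_k$ and scalar nodal functions $\lambda_p^{(k)}$. Put $\mathcal C_k=\mathcal N_k\cap\Gamma_C$, $h_k=2^{-k}$ and $h=h_J$. The discrete solution $u_J$ minimizes $\mathcal J$ on
$$\mathcal K_J=\{v\in\mathcal S_J: v(q)\cdot n(q)\le g(q)\ \ \forall q\in\mathcal C_J\}.$$

Constants, including those hidden in $\lesssim$, do not depend on the levels or on the iterates. We use three standard facts, the first two of which can be found in [3, 18]. Every $v\in\mathcal S_J$ has a splitting with
$$v=\sum_{k=0}^Jv_k,\qquad v_k\in\mathcal S_k,\qquad\sum_kh_k^{-2}\|v_k\|_0^2\lesssim\|v\|^2.\tag{1}$$
For $v\in\mathcal S_k$ and $w\in\mathcal S_l$ we have
$$|a(v,w)|\lesssim2^{-|k-l|/2}\,h_k^{-1}\|v\|_0\,h_l^{-1}\|w\|_0,\tag{2}$$
and likewise for the scalar Dirichlet form. Finally, for $v\in\mathcal S_J$,
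$$\|v\|_\infty\lesssim\kappa_J\|v\|,\qquad\kappa_J=(1+J)^{1/2}\ \ (d=2),\qquad\kappa_J=h^{-1/2}\ \ (d=3).\tag{3}$$

We now describe the method of [10]. Each $p\in\Gamma_C$ carries an orthonormal frame $e^1(p)=n(p),\dots,e^d(p)$, and we write $\mathcal A(p)=\{\pm e^i(p)\}$. A node $q\in\mathcal N_{k+1}$ is a *child* of $p\in\mathcal N_k$ if $\lambda_p^{(k)}(q)>0$. Nodes on $\Gamma_C$ have all their parents on $\Gamma_C$. A *chain* is a sequence of nodes $p_l\in\mathcal C_l$, each a child of its predecessor.

Coefficient vectors $y=(y_p)_{p\in\mathcal N_k}$ with $y_p\in\mathbb R^d$ are prolongated by
$$(Py)_q=T_q^{(k+1)}\sum_p\lambda_p^{(k)}(q)\,y_p.\tag{4}$$
The orthogonal projection $T_q^{(k+1)}$ removes the *truncated* axes of the frame at $q$. It is the identity off $\Gamma_C$. A *local correction* at $(k,p)$ is the function in $\mathcal S_J$ obtained by prolongating a coefficient vector supported at $p$. For fixed $\mu_1\ge1$ and $\mu_2\ge0$, a cycle $u^\nu\mapsto u^{\nu+1}$ consists of the following steps.

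1. Apply $\mu_1$ projected block Gauß–Seidel sweeps on level $J$, giving $\bar u\in\mathcal K_J$. Set $\hat\psi_q^{(J)}(n(q))=g(q)-\bar u(q)\cdot n(q)$, and $\hat\psi_q^{(J)}=\infty$ on the rest of $\mathcal A(q)$. Truncate the axis $n(q)$ on level $J$ wherever $\bar u$ is in contact.

2. For $k=J-1,\dots,0$, define the obstacles
$$\psi_p^{(k)}(\sigma)=\min\ \omega(\sigma,\tau)\,\frac{\hat\psi_q^{(k+1)}(\tau)}{\sigma\cdot\tau},\qquad p\in\mathcal C_k,\ \sigma\in\mathcal A(p).\tag{5}$$
The minimum runs over the children $q\in\mathcal C_{k+1}$ and the untruncated $\tau\in\mathcal A(q)$ with $\sigma\cdot\tau>0$. Apply $\mu_1$ sweeps of energy minimizing local corrections, keeping the accumulated coefficient $x_p^{(k)}$ in the box
$$B_p^{(k)}=\{x: x\cdot\sigma\le\psi_p^{(k)}(\sigma)\ \ \forall\sigma\in\mathcal A(p)\}.$$
Then update $\hat\psi_p^{(k)}(\sigma)=\psi_p^{(k)}(\sigma)-x_p^{(k)}\cdot\sigma$.

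3. For $k=1,\dots,J$, add the prolongated coefficients of level $k-1$ to those of level $k$. Apply $\mu_2$ sweeps within the boxes $B_p^{(k)}$, or within $\mathcal K_J$ if $k=J$.

The weights may depend on $k,p,q$. For each child $q$ of $p$ and each $\tau\in\mathcal A(q)$ they must satisfy
$$\sum_{\sigma\in\mathcal A(p),\ \sigma\cdot\tau>0}\omega(\sigma,\tau)\le1.\tag{6}$$
Because of the identity
$$x\cdot\tau=\sum_{\sigma\in\mathcal A(p),\ \sigma\cdot\tau>0}(x\cdot\sigma)(\sigma\cdot\tau),\tag{7}$$
this keeps all iterates from $\bar u$ onwards admissible.

The choice in [10] is $\omega(\pm e^i(p),\tau)=1/d_i$, where $d_i\le d$ counts the non-zero entries in row $i$ of the change of frame. We only use that $d_i\le d$ is the same for all children and that (6) holds. These weights are assumed until Sect. 6, except in Lemmas 3 and 4.

In [10] the normal bound is also dropped at coarse nodes that lie in the coincidence set. We drop bounds only for truncated axes, as admissibility at neighbouring fine nodes requires. The two formulations agree in the absence of contact.

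We call the above the *basic* method. The *fully truncated* variant of [10] truncates further axes at nodes of $\mathcal C_k$ after the pre-smoothing on level $k$. Sections 3 and 5 allow any such additional truncation.

Let $D$ be the sum of $\|v\|^2$ over all local corrections $v$ of one cycle. For $u^\nu\in\mathcal K_J$ put $E_\nu^2=2(\mathcal J(u^\nu)-\mathcal J(u_J))$. Each correction minimizes the energy over a convex set containing $0$, so
$$D\le E_\nu^2-E_{\nu+1}^2,\qquad\|w-u_J\|\le E_\nu\quad\text{for all subsequent iterates }w.\tag{8}$$

## 3 A speed limit

We express the variation of the normals by the following assumption.

**(A)** On a relatively open subset $\Gamma_0$ of a face of $\Gamma_C$ the frames are Lipschitz, and $d_1=\dots=d_d=d$ at all nodes in $\Gamma_0$ on all sufficiently fine levels.

This holds near any interior point $x_0$ of a face where the frames are Lipschitz and $Dn(x_0)$ has rank $d-1$. Indeed, none of the linear forms $t\mapsto e^i(x_0)\cdot Dn(x_0)t$, $i\ge2$, then vanishes identically. The face has one edge direction for $d=2$ and three pairwise independent ones for $d=3$. Along one of them, all these forms are non-zero. Hence every fine node $p$ near $x_0$ has a child $q$ with $e^i(p)\cdot n(q)\ne0$ for all $i$, and (6) forces $d_i=d$.

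Assume (A) in this section. Fix a smooth $\varphi\ge0$, $\varphi\ne0$, with compact support in $\Gamma_0$. We measure the approach to the foundation by
$$\ell(v)=\int_{\Gamma_0}\varphi\,v\cdot n\,ds,\qquad \ell_J(v)=\sum_{q\in\mathcal C_J}\varphi_q\,v(q)\cdot n(q),\qquad\varphi_q=\int_{\Gamma_0}\varphi\lambda_q^{(J)}\,ds.$$
Since $n$ is Lipschitz,
$$|\ell(v)-\ell_J(v)|\lesssim h\|v\|_\Gamma\qquad\forall v\in\mathcal S_J.\tag{9}$$
Call $p\in\mathcal C_l$ *relevant* if $\varphi\lambda_p^{(l)}\not\equiv0$. Parents of relevant nodes are relevant. Choose $k_0$ so that, on all levels $l\ge k_0$, each relevant node lies in $\Gamma_0$, has $d_i=d$, and is joined by an edge to an interior node.

**Lemma 1.** *The sum $v^{(l)}$ of the local corrections on level $l$ satisfies $\|v^{(l)}\|_\Gamma^2\lesssim h_lD$. For $k_0\le l<J$,*
$$h_l^{d-2}\sum_{p\ \mathrm{relevant}}|x_p^{(l)}|^2\lesssim D.\tag{10}$$
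*If $V\in\mathcal S_J$ is the prolongation of a coefficient vector $y$ on such a level, then $|y_p|\le3\|V\|_\infty$ for relevant $p$.*

*Proof.* A local correction $v$ at $(l,p)$ is supported in $\operatorname{supp}\lambda_p^{(l)}$. The Friedrichs and trace inequalities give $\|v\|_0\lesssim h_l\|v\|$ and $\|v\|_\Gamma^2\lesssim h_l\|v\|^2$. Finite overlap proves the first assertion.

Let $p$ be relevant, let $r$ be an interior neighbour, and let $q$ be the midpoint of $pr$. No truncation occurs off $\Gamma_C$. Thus $V(r)=y_r$ and $V(q)=(y_p+y_r)/2$, which proves the last assertion.

For the same reason, a local correction $v$ with coefficient $x$ at $p$ has $v(q)=x/2$ and is linear on the simplices of $\mathcal T_{\min(l+2,J)}$ containing $q$. Hence $h_l^d|x|^2\lesssim\|v\|_0^2\lesssim h_l^2\|v\|^2$, and (10) follows. ∎

It is not enough to track the normal obstacles. Tangential coefficients also produce normal displacement, and corrections on intermediate levels may enlarge the boxes. The next lemma controls both effects.

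**Lemma 2.** *Let $k_0\le k<J$, and let $V$ be the sum of all corrections on levels $0,\dots,k$ in one cycle. For a relevant $q\in\mathcal C_J$ put*
$$\gamma_q=g(q)-\bar u(q)\cdot n(q),\qquad\xi_l(q)=\max\{|x_p^{(l)}|:\lambda_p^{(l)}(q)>0\}.$$
*Then, for $0<\varepsilon<1$,*
$$V(q)\cdot n(q)\le C_\varepsilon(d^{k-J}\gamma_q)^{1-\varepsilon}\|V\|_\infty^\varepsilon+C\sum_{l=k+1}^{J-1}\xi_l(q).$$

*Proof.* The function $V$ is the prolongation of a vector with $y_p\in B_p^{(k)}$. By (4), $V(q)$ is a convex combination of the vectors $T_{p_J}^{(J)}\cdots T_{p_{k+1}}^{(k+1)}y_{p_k}$ over the chains $p_k,\dots,p_J=q$. Fix one chain and write $y=y_{p_k}$.

A *path* is a sequence $\sigma_l\in\mathcal A(p_l)$, $k\le l\le J$, with $\sigma_J=n(q)$ and $\sigma_l\cdot\sigma_{l+1}>0$, in which $\sigma_{k+1},\dots,\sigma_J$ are untruncated. Put $\pi_l=\prod_{i=l}^{J-1}\sigma_i\cdot\sigma_{i+1}$. Repeated use of (7) gives
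$$n(q)\cdot T_{p_J}^{(J)}\cdots T_{p_{k+1}}^{(k+1)}y=\sum_{\rm paths}(y\cdot\sigma_k)\,\pi_k.$$
Along a path, (5) yields $\psi_{p_l}^{(l)}(\sigma_l)\pi_l\le d^{-1}\hat\psi_{p_{l+1}}^{(l+1)}(\sigma_{l+1})\pi_{l+1}$. Moreover, $\hat\psi_{p_l}^{(l)}\le\psi_{p_l}^{(l)}+\xi_l(q)$ for $l<J$. Therefore
$$(y\cdot\sigma_k)\pi_k\le d^{k-J}\gamma_q+\sum_{l=k+1}^{J-1}d^{k-l}\xi_l(q)\pi_l.$$
The left side is also at most $|y|\pi_k$. Since $\min\{X+Y,Z\}\le X^{1-\varepsilon}Z^\varepsilon+Y$ for non-negative numbers,
$$(y\cdot\sigma_k)\pi_k\le(d^{k-J}\gamma_q)^{1-\varepsilon}|y|^\varepsilon\pi_k^\varepsilon+\sum_{l=k+1}^{J-1}d^{k-l}\xi_l(q)\pi_l.\tag{11}$$

The frames are Lipschitz. Thus, for given $\sigma_{l+1}$, the sum of $(\sigma_l\cdot\sigma_{l+1})^\varepsilon$ over the at most $d$ possible $\sigma_l$ is bounded by $1+Ch_l^\varepsilon$. It follows that
$$\sum_{\rm paths}\pi_k^\varepsilon\le\prod_l(1+Ch_l^\varepsilon)\le C_\varepsilon.$$
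In the same way, the sum of $\pi_l$ over all tails $(\sigma_l,\dots,\sigma_J)$ is bounded. Each tail belongs to at most $d^{l-k}$ paths, which cancels the factor $d^{k-l}$ in (11). Summing (11) and using $|y|\le3\|V\|_\infty$ completes the proof. ∎

**Proposition 1.** *Let $M$ bound $\sup g$ and the energy norms of all iterates occurring in a cycle. The initial iterate need not be admissible. Then, for all $t>0$ and $\varepsilon>0$,*
$$\ell(u^{\nu+1}-u^\nu)\le tD+C_\varepsilon M^{1-\beta}t^{-\beta}h^{\beta-\varepsilon}.\tag{12}$$
*The constant does not depend on $f$ and $g$.*

*Proof.* Put $\Delta=u^{\nu+1}-u^\nu$, and take $k$ and $V$ as in Lemma 2. Lemma 1 gives $\|\Delta\|_\Gamma\lesssim D^{1/2}$ and $\|\Delta-V\|_\Gamma\lesssim(h_kD)^{1/2}$. With (9) we get
$$\ell(\Delta)\le\ell_J(V)+C(h_kD)^{1/2}.$$
By (10) and the Cauchy–Schwarz inequality, $\sum_q\varphi_q\xi_l(q)\lesssim(h_lD)^{1/2}$. The trace theorem gives $\sum_q\varphi_q\gamma_q\lesssim M$, and (3) gives $\|V\|_\infty\lesssim h^{-1/2}M$.

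We insert Lemma 2, apply Hölder's inequality, use $d^{k-J}=(h/h_k)^\alpha$ and rename $\varepsilon$. This proves
$$\ell(\Delta)\le C(HD)^{1/2}+C_\varepsilon Mh^{\alpha-\varepsilon}H^{-\alpha}\tag{13}$$
for $H=h_k$, and hence for $2h\le H\le h_{k_0}$. For $H>h_{k_0}$, (13) follows from $\ell(\Delta)\lesssim D^{1/2}$. For $H<2h$, it follows from $\ell(\Delta)\lesssim M$.

Finally, use $C(HD)^{1/2}\le tD+C'H/t$ and choose $H^{1+\alpha}=tMh^{\alpha-\varepsilon}$. ∎

**Theorem 1.** *Assume* (A). *Let $u^0\in\mathcal K_J$ and $M=\sup g+\|u_J\|+E_0$. If $\ell(u^\nu-u^0)\ge\delta>0$, then*
$$\nu\ge c_\varepsilon\Big(\frac\delta M\Big)^{1-\beta}\Big(\frac\delta{E_0}\Big)^{2\beta}h^{-\beta+\varepsilon}\qquad\forall\varepsilon>0.\tag{14}$$
*In particular, fix any data for which $u\cdot n>0$ on a subset of $\Gamma_0$ of positive measure. Then there is a $\delta_0>0$, independent of $J$, such that the iteration started from $u^0=0$ needs at least $c_\varepsilon h^{-\beta+\varepsilon}$ cycles to achieve $\|u-u^\nu\|\le\delta_0$.*

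*Proof.* Summing (12) and using (8) gives
$$\delta\le tE_0^2+C_\varepsilon\nu M^{1-\beta}t^{-\beta}h^{\beta-\varepsilon}.$$
The choice $t=\delta/(2E_0^2)$ proves (14).

For the second assertion, choose $\varphi$ with $\ell(u)>0$. Put $\delta=\ell(u)/2$ and $\delta_0=\delta/\|\ell\|_{\mathcal H'}$. Since $0\in\mathcal K_J$, both $\|u_J\|$ and $E_0$ are bounded by $\|f\|_{\mathcal H'}$. ∎

The proofs in this section use only that $a$ is symmetric and that $\|\cdot\|$ is equivalent to the $H^1$ norm. Thus (12) and (14) remain valid if $a$ depends on $J$ with uniform equivalence constants. This allows for meshes fitted to a curved boundary and pulled back to a reference polytope.

## 4 Convergence away from the foundation

In this section we consider the basic method. A function $v$ has *clearance* $\gamma$ if $v(q)\cdot n(q)\le g(q)-\gamma$ for all $q\in\mathcal C_J$.

Let $u^\nu\in\mathcal K_J$, and suppose that $\bar u$ has clearance $\gamma>0$. Then nothing is truncated. For $k<J$, call $p\in\mathcal C_k$ *blocked* if
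$$|x_p^{(k)}|\ge\rho_p^{(k)}:=\min_\sigma\psi_p^{(k)}(\sigma).$$
All other nodes, including those of level $J$, are *free*. One blocked node may obstruct all its ancestors, so we have to count such nodes. The next two lemmas hold for any weights with (6).

**Lemma 3.** *Let $b_0,\dots,b_J>0$ with $b_J=\gamma$, and suppose that $\omega(\sigma,\tau)/(\sigma\cdot\tau)\ge b_k/b_{k+1}$ in* (5). *Then every blocked node $p_k\in\mathcal C_k$ starts a chain with*
$$\sum_{l=k}^{J-1}|x_{p_l}^{(l)}|/b_l\ge1.$$

*Proof.* Set $\rho_q^{(J)}=\gamma$ and $x_q^{(J)}=0$. By (5), each $p\in\mathcal C_l$ has a child $q$ with
$$\rho_p^{(l)}/b_l\ge\big(\rho_q^{(l+1)}-|x_q^{(l+1)}|\big)/b_{l+1}.$$
Iterate this inequality, starting from $|x_{p_k}^{(k)}|\ge\rho_{p_k}^{(k)}$. ∎

**Lemma 4.** *Let $A_k$ be $h_k^{d-1}$ times the number of blocked nodes on level $k$. Then*
$$E_\nu^2\lesssim KD,\qquad K=1+\sum_{k<J}h_k^{-1}A_k^{1/2}.$$

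*Proof.* Let $u_J^*$ minimize $\mathcal J$ on $\mathcal S_J$, and put $e=u_J^*-u^\nu$. Then $E_\nu\le\|e\|$. We split $e=\sum e_k$ as in (1) and pass the blocked coefficients on to finer levels. Starting with $s_0=e_0$, let $z_k\in\mathcal S_k$ agree with $s_k$ at the free nodes and vanish at the blocked ones, and put $s_{k+1}=e_{k+1}+s_k-z_k$. Then $e=\sum_kz_k$.

Define the scalar functions
$$F_k=\sum_{l\le k}\ \sum_{p\in\mathcal N_l}|e_l(p)|\,\lambda_p^{(l)}.$$
Induction gives $|s_k|\le F_k$. By (1), (2) and the trace embedding $H^1(\Omega)\to L^4(\partial\Omega)$, we have $\|F_k\|_{L^4(\Gamma_C)}\lesssim\|e\|$. Hence
$$h_k^{-2}\|s_k-z_k\|_0^2\lesssim h_k^{d-2}\sum_{p\ \rm blocked}F_k(p)^2\lesssim h_k^{-1}A_k^{1/2}\|e\|^2.$$
Together with (1), this yields $\sum_kh_k^{-2}\|z_k\|_0^2\lesssim K\|e\|^2$.

Let $w_{k,p}$ be the iterate just after the last pre-smoothing step at a free node $(k,p)$. No constraint is active in that step. Thus $a(u_J^*-w_{k,p},z_k(p)\lambda_p^{(k)})=0$, and
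$$\|e\|^2=\sum_k\sum_{p\ \rm free}a\big(w_{k,p}-u^\nu,\ z_k(p)\lambda_p^{(k)}\big).$$
The difference $w_{k,p}-u^\nu$ consists of all pre-smoothing corrections on the levels $l>k$ and some on level $k$. We estimate the former by (2) and the latter by finite overlap. This gives
$$\|e\|^2\lesssim D^{1/2}\Big(\sum_kh_k^{-2}\|z_k\|_0^2\Big)^{1/2}\lesssim(KD)^{1/2}\|e\|.\qquad∎$$

**Theorem 2.** *For the basic method, let $u^\nu\in\mathcal K_J$, $u^\nu\ne u_J$, and let $\bar u$ have clearance $\gamma>0$. Then*
$$E_{\nu+1}^2\le\Big(1-c\min\Big\{1,\Big(\frac{\gamma d^{-J}}{E_\nu}\Big)^{1-\beta}\Big\}\Big)E_\nu^2.$$

*Proof.* Put $b=\gamma d^{-J}$. Lemma 3 applies with $b_l=bh_l^{-\alpha}$. Since $2-d+2\alpha>0$, the chain of a blocked node on level $k$ satisfies
$$1\le\Big(\sum_{l\ge k}h_l^{2-d}b_l^{-2}\Big)\sum_{l\ge k}h_l^{d-2}|x_{p_l}^{(l)}|^2\lesssim b^{-2}h_k^{2-d+2\alpha}\sum_{l\ge k}h_l^{d-2}|x_{p_l}^{(l)}|^2.$$
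Every node has at most $d+1$ ancestors on level $k$. Without truncation we also have $\sum_{l,p}h_l^{d-2}|x_p^{(l)}|^2\lesssim D$. Summation over the blocked nodes therefore gives
$$A_k\lesssim\min\{1,(h_k/H)^{1+2\alpha}\},\qquad H^{1+2\alpha}=b^2/D.$$
As $\alpha>1/2$, it follows that $K\lesssim1+1/H$. Lemma 4 now yields
$$E_\nu^2\lesssim D\big(1+(D/b^2)^{1/(1+2\alpha)}\big).$$
Hence $D\gtrsim E_\nu^2\min\{1,(b/E_\nu)^{1/(1+\alpha)}\}$, and (8) concludes the proof. ∎

Note that $d^{-J(1-\beta)}=h^\beta$. For fixed data, $u^0=0$ and fixed $\gamma,\delta>0$, there are thus at most $Ch^{-\beta}$ cycles with clearance $\gamma$ and $E_\nu\ge\delta$. This is the exponent of Theorem 1. For small errors, the clearance of the iterates follows from that of the solution.

**Corollary 1.** *Assume* (A), *and fix data such that $u_J$ has clearance $2\gamma>0$ for all large $J$. Let $N(E)$ be the number of basic cycles needed, in the worst case, to halve an initial error $\|u^0-u_J\|=E$. There is a $c_0>0$ such that, for large $J$ and $0<E\le c_0\gamma/\kappa_J$,*
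$$c_\varepsilon h^\varepsilon(Ed^J)^{1-\beta}\le N(E)\le C\big(1+(Ed^J)^{1-\beta}\big).$$

*Proof.* Here $u_J$ is the unconstrained minimizer, so $E_\nu=\|u^\nu-u_J\|$. By (3) and (8), all iterates have clearance $\gamma$ if $c_0$ is small. Theorem 2 gives the upper bound.

Let $z_J\in\mathcal S_J$ represent $\ell$ with respect to $a$. Then $\|z_J\|\ge c>0$ for large $J$. Take $u^0=u_J-Ez_J/\|z_J\|$. Halving the error requires $\ell(u^\nu-u^0)\ge E\|z_J\|/2$, and (14) gives the lower bound. ∎

At $E=c_0\gamma/\kappa_J$ we obtain $N=h^{-1/2+o(1)}$ for $d=2$ and $N=h^{-0.419\ldots+o(1)}$ for $d=3$. No node ever touches the foundation in these iterations.

## 5 Nested iteration

Start from the exact discrete solution $\tilde u_{j_0}=u_{j_0}$ on some level $j_0$. For $j>j_0$, let $\tilde u_j$ result from $m_j\ge1$ cycles on $\mathcal T_j$ with initial iterate $\tilde u_{j-1}$.

This initial iterate may be inadmissible at new nodes. To account for this, put
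$$G_j^2=h_j^{d-2}\sum_q\Big(\tfrac12\big(g(p)+g(p')\big)-g(q)\Big)_+^2,$$
where $q\in\mathcal C_j\setminus\mathcal C_{j-1}$ is the midpoint of the edge $pp'$. For fixed $g$ we have $G_j=O(h_j^{3/2})$. Let $u_*$ be the unconstrained minimizer of $\mathcal J$ on $\mathcal H$.

**Lemma 5.** *Assume* (A), *and put $R=\|u_{j_0}-u_*\|+h_{j_0}+\sum_{j>j_0}G_j$. Then $\|\tilde u_j-u_*\|\lesssim R$, and for $j>i\ge j_0$ and $t>0$,*
$$\ell(\tilde u_j-\tilde u_i)\le CtR^2+C_\varepsilon t^{-\beta}\sum_{l>i}m_lh_l^{\beta-\varepsilon}.\tag{15}$$
*The constants depend on $f$ and $g$ only through upper bounds for $R$, $\sup g$ and $\|u_*\|$.*

*Proof.* Put $w=\tilde u_{j-1}$ and $R_j=\|\tilde u_j-u_*\|$. For $q\in\mathcal C_j$ let
$$y_q=-(w(q)\cdot n(q)-g(q))_+\,\lambda_q^{(j)}n(q),$$
and let $y_q=0$ at all other nodes. At old nodes $y_q=0$. At new nodes the smoothness of $n$ gives
$$w(q)\cdot n(q)\le\tfrac12(g(p)+g(p'))+Ch_j^2|w(q)|+Ch_j|w(p)-w(p')|.$$
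Therefore
$$\eta_j:=\Big(\sum_q\|y_q\|^2\Big)^{1/2}\lesssim G_j+h_j(R_{j-1}+\|u_*\|).$$

In the first sweep on level $j$, let $v_q$ be the correction at $q$ and $w_q$ the resulting iterate. Since $y_q$ is admissible in the local problem, $a(w_q-u_*,y_q-v_q)\ge0$. This implies
$$\|w_q-u_*\|^2+\|v_q\|^2\le\|w_q-v_q-u_*\|^2+2a(w_q-u_*,y_q).$$
By finite overlap, the last terms sum to at most $C\eta_j\big(R_{j-1}+(\sum_q\|v_q\|^2)^{1/2}\big)$. All later corrections start from admissible iterates and decrease the energy as in (8).

Let $D_j$ be the sum of $D$ over the $m_j$ cycles. By Young's inequality,
$$R_j^2+\tfrac12D_j\le(R_{j-1}+C\eta_j)^2.$$
Since $\sum h_j<\infty$, this recursion gives $R_j\lesssim R$, $\sum_j\eta_j\lesssim R$ and $\sum_jD_j\lesssim R^2$. The intermediate iterates are bounded as well. Summing (12) proves (15). ∎

Our first counterexample starts on the coarsest grid and needs no singularity of the body.

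**Theorem 3.** *Let $d=3$ and assume* (A). *Let $u_*$ be bounded on $\Gamma_C$, with $\ell(u_*)>0$. For every sequence $m_j=O(h_j^{-\vartheta})$ with $\vartheta<\beta$, there is a smooth gap $g\ge0$ such that nested iteration started on $\mathcal T_0$ satisfies*
$$\liminf_{j\to\infty}\|u-\tilde u_j\|>0.$$

*Proof.* Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1=\chi(0)$. For a large level $i$ and $0<r\le h_i^2$, put
$$B(x)=\sum_{p\in\mathcal C_i}\chi\Big(\frac{x-p}r\Big),\qquad g=(1-B)\sup_{\Gamma_C}|u_*|.$$
Since $g$ vanishes on $\mathcal C_i$, we have $G_j=0$ for $j\le i$. For $j>i$, only new nodes with $B(q)>0$ contribute to $G_j$. Such nodes exist only if $h_j\lesssim r$. There are $O(h_i^{-2}(r/h_j)^2)$ of them, and each second difference is $O((h_j/r)^2)$. Hence $\sum_jG_j\lesssim r^{1/2}/h_i\le1$.

Lemma 5 thus holds with $j_0=0$ and constants independent of $i$ and $r$. Admissibility gives $\ell_i(\tilde u_i)\le0$, so $\ell(\tilde u_i)\le Ch_i$ by (9). In (15) we take $\varepsilon<\beta-\vartheta$, then $t$ small, and then $i$ large. We obtain $\ell(\tilde u_j)\le\ell(u_*)/4$ for all $j\ge i$ and all $r$.

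The function $(1-B)u_*$ satisfies the continuous constraint. It tends to $u_*$ in $\mathcal H$ as $r\to0$, because $\|\nabla B\|_{L^3}$ stays bounded and $u_*\in L^6$. Since $u$ is the admissible function nearest to $u_*$, we have $\ell(u)\ge\ell(u_*)/2$ for small $r$. ∎

This foundation depends on $(m_j)$. For a counterexample with fixed data, we use a corner singularity. It makes the discrete solutions drift towards the foundation faster than the iterates can follow.

**(S)** Near $\Gamma_C$ the boundary is flat and $\mathbb E$ is constant. Away from $\Gamma_C$, the body contains a wedge $Z=\{r<r_0,\ 0<\theta<\Theta\}$, with $|x_3|<r_0$ if $d=3$. Its side $\theta=0$ lies in $\Gamma_D$, its side $\theta=\Theta$ lies in $\Gamma_F$, and $\mathbb E$ depends only on $\theta$ in $Z$. The homogeneous equations in $Z$, with homogeneous conditions on these two sides, have a solution $S=r^{-\lambda}\Phi(\theta)\ne0$ with
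$$0<s:=\operatorname{Re}\lambda<\beta/2.$$

*Example 1.* For $d=3$ and a homogeneous isotropic material, take the antiplane field $S=(0,0,r^{-s}\sin s\theta)$ with $s=\pi/(2\Theta)$. Then $s<\beta/2$ if $\Theta>\pi/\beta\approx294^\circ$. A notch of $45^\circ$ with one clamped flank is sufficient.

*Example 2.* For $d=2$ and $\Theta=\pi$, take an isotropic tensor $\mathbb E_0$ for $\theta>\pi/2$ and $\delta\mathbb E_0$ for $\theta<\pi/2$. We show that $S$ exists for small $\delta>0$.

The solutions $r^{-\lambda}\Phi$ that vanish at $\theta=0$ and satisfy the transmission conditions form a two-dimensional space. Let $\Delta(\lambda,\delta)$ be the determinant of the map from $\Phi'(0)$ to the traction at $\theta=\pi$. It is entire in $\lambda$ and polynomial in $\delta$. For $\delta=0$, it is the product of the determinants of a clamped–clamped and a free–free sector. Translations give $\Delta(0,0)=0$.

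For imaginary $\lambda$, integration by parts over $1<r<2$ shows that any solution of one of these problems is a rigid motion, since the terms on the two arcs cancel. Hence $\Delta(\cdot,0)\not\equiv0$, and $\Delta(\cdot,\delta)$ has no zero on the imaginary axis for $\delta>0$. By Hurwitz's theorem, $\Delta(\cdot,\delta)$ has zeros tending to $0$ with $\delta$. The zeros are symmetric under $\lambda\mapsto-\bar\lambda$, because these two values give adjoint Fredholm problems of index zero (cf. [12]). Thus one of them has a small positive real part.

The next proof adapts the classical technique of dual singular functions (cf. [2]).

**Lemma 6.** *Assume* (S). *One can choose a smooth field $n$ with* (A), *a weight $\varphi$ and a smooth volume force with the following properties.*

1. *The function $u_*$ is bounded on $\Gamma_C$.*
2. *There is a smooth $w$ vanishing on $\partial\Omega$ such that $\ell=a(u_*+w,\cdot)$.*
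3. *For each $s'\in(s,1)$, we have $\operatorname{dist}(u_*,\mathcal S_j)\ge h_j^{s'}$ for infinitely many $j$.*

*Proof.* We extend $a$ bilinearly to complex functions. For a smooth cutoff $\chi$ vanishing near the artificial boundary of $Z$, put
$$\Lambda_\chi(v)=\int_Z\mathbb E(S\otimes\nabla\chi):\nabla v-\mathbb E\nabla S:(v\otimes\nabla\chi)\,dx.$$
On $Z_\rho=Z\cap\{r<\rho\}$, Friedrichs' inequality in $\theta$ gives $\|v/r\|_{L^2(Z_\rho)}\lesssim\|\nabla v\|_{L^2(Z_\rho)}$. Thus $\Lambda_\chi$ is bounded on $\mathcal H$. If $\chi$ or $v$ vanishes near $r=0$, then
$$\Lambda_\chi(v)=a(\chi S,v)-a(S,\chi v)=a(\chi S,v).\tag{16}$$

Fix $\chi$ with $\chi=1$ near the origin. Let $\zeta_0\in\mathcal H$ satisfy $a(\zeta_0,\cdot)=\Lambda_\chi$, and put $\zeta=\chi S-\zeta_0$. Then $\zeta\ne0$, since $\chi S\notin H^1$. By (16), $\zeta$ solves the homogeneous equations in $\Omega$. It is traction free and smooth near $\Gamma_C$.

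Suppose that $\zeta$ vanished on an open part of $\Gamma_C$. Its extension by zero would solve an elliptic system with constant coefficients, so by analyticity $\zeta$ would vanish on an adjacent simplex of $\mathcal T_0$. The same argument passes from simplex to simplex and gives $\zeta=0$, which is impossible.

Now take any smooth unit field $n$ whose derivative has rank $d-1$ on an open part of a face of $\Gamma_C$. Choose $x_0$ in this part with $\zeta(x_0)\ne0$. After an arbitrarily small rotation of $n$ we have $\zeta(x_0)\cdot n(x_0)\ne0$. With smooth frames near $x_0$, (A) holds, and $\ell(\zeta)\ne0$ for $\varphi$ concentrated near $x_0$.

Let $z\in\mathcal H$ satisfy $a(z,\cdot)=\ell$. It is smooth near $\Gamma_C$, and
$$\Lambda_\chi(z)=\ell(\zeta_0)=-\ell(\zeta)\ne0.$$
Let $\eta(r)$ be a cutoff that vanishes for $r<\rho/2$ and equals $1$ for $r>\rho$. By (16), $\Lambda_{\chi\eta}(z)=\ell(\chi\eta S)=0$. Consequently, for all small $\rho$,
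$$0<|\Lambda_\chi(z)|=|\Lambda_{\chi(1-\eta)}(z)|\lesssim\rho^{-s}\|\nabla z\|_{L^2(Z_\rho)}.\tag{17}$$

Choose a smooth $w$, supported near $\operatorname{supp}\varphi$, that vanishes on $\partial\Omega$ and has traction $\varphi n$. This amounts to prescribing its normal derivative, and is possible because the acoustic tensor is invertible. Take the volume force $\operatorname{div}(\mathbb E\nabla w)$ and no surface load. Then $f=\ell-a(w,\cdot)$ and $u_*=z-w$, which proves the first two assertions.

For $v\in\mathcal S_j$ we have $\|\nabla v\|_{L^2(Z_\rho)}\lesssim\min\{1,\rho/h_j\}\|v\|$. If the third assertion failed, a telescoping sum of best approximations would give
$$\|\nabla u_*\|_{L^2(Z_\rho)}\lesssim\sum_j\min\{1,\rho/h_j\}\,h_j^{s'}\lesssim\rho^{s'}.$$
Since $u_*=z$ in $Z$, this contradicts (17). ∎

**Theorem 4.** *Assume* (S). *Take the data of Lemma 6 and a constant gap $g>\sup_{\Gamma_C}|u_*|$. For every sequence $m_j=O(h_j^{-\vartheta})$ with $\vartheta<\beta-2s$, there are infinitely many levels $j_0$ such that nested iteration started from $u_{j_0}$ satisfies*
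$$\|u-\tilde u_j\|\ge c\,\|u-u_{j_0}\|^2>0\qquad\forall j\ge j_0.$$

*Proof.* The choice of $g$ gives $u=u_*$. We may assume $\vartheta\ge0$. Choose $s'>s$ and $\varepsilon>0$ with $2s'<\beta-\vartheta-\varepsilon$. By Lemma 6, infinitely many $j_0$ satisfy
$$e:=\|u-u_{j_0}\|\ge h_{j_0}^{s'}.$$
Let $Iw\in\mathcal S_{j_0}$ be the nodal interpolant of $w$. Since $-Iw\in\mathcal K_{j_0}$, the variational inequality for $u_{j_0}$ gives $a(u_{j_0}+Iw,u-u_{j_0})\ge0$. Hence
$$\ell(u-u_{j_0})=a(u+w,u-u_{j_0})\ge e^2-\|w-Iw\|\,e\ge e^2-Ch_{j_0}e.$$
In Lemma 5 we have $R\lesssim e$, so
$$\ell(u-\tilde u_j)\ge e^2-Ch_{j_0}e-Cte^2-C_\varepsilon t^{-\beta}h_{j_0}^{\beta-\vartheta-\varepsilon}.$$
Fix $t$ with $Ct\le1/4$. For large $j_0$ in our sequence, the right side is at least $e^2/2$. ∎

## 6 Modified monotone restrictions

The weights $1/d_i$ give each coupled axis the same share of an obstacle, however weak the coupling. We replace them by
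$$\omega(\sigma,\tau)=\frac{(\sigma\cdot\tau)^{1/2}}{\sum_{i=1}^d|e^i(p)\cdot\tau|^{1/2}}.\tag{18}$$
These weights satisfy (6). The local problems remain box constrained, and the work per node remains bounded. For constant frames we recover Mandel's restriction [13].

The method is still globally convergent by [10, Theorem 1]. The proof of that theorem requires only that a projected block Gauß–Seidel sweep be followed by corrections that preserve admissibility and do not increase the energy.

**Theorem 5.** *Let the frames be Lipschitz on $\Gamma_C$, and use the basic method with the weights* (18). *There are $c_1>0$ and $\rho_0<1$, independent of $J$, with the following properties.*

*(i) If $u^\nu\in\mathcal K_J$, $\bar u$ has clearance $\gamma>0$ and $E_\nu\le c_1\gamma/\kappa_J$, then $E_{\nu+1}\le\rho_0E_\nu$. In particular, $N(E)\le C$ in the setting of Corollary 1 with $c_0\le c_1$.*

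*(ii) Suppose that $g-u\cdot n$ is bounded below by a positive constant on $\Gamma_C$, and that $\operatorname{dist}(u,\mathcal S_j)=O(h_j^{s_1})$ with $s_1>(d-2)/2$. Then there is an $m$ such that, for every sufficiently large $j_0$, nested iteration from $u_{j_0}$ with $m$ cycles per level gives $\|u-\tilde u_j\|=O(h_j^{s_1})$.*

*Proof.* (i) On level $k$, the denominator in (18) is at most $1+Ch_k^{1/2}$. Thus Lemma 3 applies with
$$b_k=\gamma\prod_{l=k}^{J-1}(1+Ch_l^{1/2})^{-1}\ge c\gamma.$$
A blocked node would give
$$c\gamma\le\sum_l|x_{p_l}^{(l)}|\lesssim\Big(\sum_{l<J}h_l^{2-d}\Big)^{1/2}D^{1/2}\lesssim\kappa_JE_\nu.$$
This is impossible for small $c_1$. Lemma 4 therefore yields $E_\nu^2\lesssim D$, and (8) proves the contraction.

(ii) Here $u=u_*$. By (3) and a telescoping sum, the Galerkin projections of $u$ converge uniformly. For large $j$ they have a fixed clearance $2\gamma>0$, and so they coincide with $u_j$. In particular, $\|u_j-u_{j-1}\|\le C_1h_j^{s_1}$.

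Choose $m$ with $\rho_0^m\le2^{-s_1-1}$. We show by induction that $\|\tilde u_j-u_j\|\le C_1h_j^{s_1}$. If this holds on level $j-1$, the initial error on level $j$ is at most $2^{s_1+1}C_1h_j^{s_1}$. Since $\kappa_jh_j^{s_1}\to0$, for large $j_0$ all iterates on level $j$ have clearance $\gamma$ and satisfy the hypothesis of (i). After $m$ cycles the error is at most $C_1h_j^{s_1}$. ∎

In Example 2 the solution belongs to $H^{1+s_1}(\Omega)^d$ for some $s_1>0$. This holds for coercive systems with piecewise constant coefficients, mixed boundary conditions and $L^2$ loads on Lipschitz polygons [7]. Theorems 4 and 5(ii) therefore apply to the same problem, with the same $m$ and infinitely many common starting levels. With the weights $1/d_i$, the nested iterates stay at a positive distance from the solution. With the weights (18), they converge to it.

Theorem 5 concerns iterates without contact. We make no claim about convergence rates with the weights (18) when contact is present.
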